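# Influence Maximization under General Marketing Strategies: The Approximation Threshold of Every Affinely Closed Class of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a firm that divides a budget among marketing channels to start a cascade in a social network. Spending on a single channel is not capped. Each user is activated with a probability that is a nondecreasing function of the spending on at most $d$ channels, where $d$ is fixed. No diminishing returns are assumed.

For every class $\mathcal F$ of activation functions that is closed under affine changes of units and origin, with truncation at probability one, we show that the approximation threshold is $1-e^{-\lambda(\mathcal F)}$. Here $\lambda(\mathcal F)$ is the value of a game that does not involve the network. One greedy algorithm comes arbitrarily close to this factor for all such classes, overspending by an arbitrarily small fraction. Exceeding the factor is as hard as Unique Games.

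We also compute $\lambda$ for the main classes. For arbitrary response curves applied to a linear exposure, the optimum can be approximated within $\ln d+\ln\ln d+O(1)$ and no better. If the curves are no more convex than $z^q$, this becomes $(1-1/q)(\ln d+\ln\ln d)+O(1)$, and no overspending is needed. In both cases we give the exact threshold for every $d$.

## 1 Introduction

A firm launching a product on a social network pays for discounts, advertisements and sponsorships, and hopes that the first adopters will recruit others. Kempe et al. [10] formalized this as influence maximization under *general marketing strategies*. Money is divided among channels, each user adopts with a probability that depends on the allocation, and a cascade follows. If these probabilities have diminishing returns, hill climbing gives a factor close to $1-1/e$. This is the best possible unless P = NP [7].

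Fractional influence maximization is the case in which each user has a private channel, namely a discount. Umrawal et al. [17] gave a discrete greedy algorithm when the activation probability equals the discount. Bhimaraju et al. [4] observed that money and probability are measured in different units, and extended the approach to affine functions. They asked what happens for convex and arbitrary nonlinear responses. With private channels the objective remains submodular on the lattice, so the methods of [3, 8, 15] apply.

With shared channels, nonlinear responses destroy submodularity: two advertisements may persuade a user whom neither would persuade alone. Alon et al. [2] proved inapproximability results for such a "target-side" model without a cascade. Guarantees for nonsubmodular objectives are usually stated through a submodularity ratio [1, 6, 12], and the resulting factor is tight in the value-oracle model [9]. That ratio, however, is zero for threshold responses, and can be as small as $d^{1-q}$ for a response $z^q$ to $d$ channels.

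In this paper, we determine the approximation threshold for every affinely closed class $\mathcal F$ of activation functions of a fixed number $d$ of uncapped channels. The functions need not be concave, submodular or continuous. A greedy algorithm that does not know $\mathcal F$ attains $1-e^{-\lambda(\mathcal F)}-\epsilon$ with $1+\epsilon$ times the budget (Theorem 1). A reduction from Unique Games shows that this is optimal (Theorem 2). The reduction gives NP-hardness by the recent proof [13] of Khot's conjecture [11], and may also be read as conditional on that conjecture. The result is in the spirit of Raghavendra's theorem for constraint satisfaction [14], with a greedy rule in place of a semidefinite program.

We then evaluate the threshold (Theorems 3 and 4). Convex responses cost a factor logarithmic in $d$, and arbitrary curves of a linear exposure cost exactly the same. This answers the question of [4] for shared channels. Partly complementary channels cost a power of $d$. Concave and submodular responses each admit $1-1/e$, but a population containing both admits only $1-e^{-1/2}$.

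The greedy rule, which buys the increment with the best gain per unit cost, is that of [8, 15], and partial enumeration goes back to knapsack algorithms such as [16]. Our reduction adapts the partition idea of Feige [7]. The new ingredients are the parameter $\lambda$, the analysis of the rule without submodularity, and the proof that the same parameter governs hardness.

Sec. 2 sets up the model and defines $\lambda$. Sec. 3 gives the algorithm and Sec. 4 the matching hardness. Sec. 5 computes the thresholds, and Sec. 6 lists open questions.

## 2 Mathematical Model

We extend the notation of [4]. The network has a set $V$ of $n$ users, and $\sigma(S)$ is the expected final number of active users when $S$ is initially active. Under the independent cascade model, $\sigma$ is monotone and submodular with $\sigma(\emptyset)=0$ [10]. The algorithm uses only these properties. Write
$$M(p)=\sum_{S\subseteq V}\sigma(S)\prod_{v\in S}p_v\prod_{v\notin S}(1-p_v).$$
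The partial derivatives of $M$ are nonnegative and nonincreasing in $p$.

There are $m$ channels, and an allocation is a vector $y\in\mathbb R_{\ge0}^m$. An *activation function* is a nondecreasing map $f:\mathbb R^d_{\ge0}\to[0,1]$ that is right-continuous, meaning that $f(s+\delta\mathbf 1)\to f(s)$ as $\delta\downarrow0$. User $v$ has a list of $d$ distinct channels and an activation function $f_v$, which may ignore some of them. We write $f_v(y)$ for its value on the listed coordinates of $y$. Users are initially activated independently with these probabilities. The problem is
$$\mathrm{OPT}=\max_{y\ge0,\ \|y\|_1\le K}F(y),\qquad F(y)=M\big((f_v(y))_{v\in V}\big).\tag{GMIM}$$
We scale money so that $K=1$, and assume that $\sigma$ and the $f_v$ can be evaluated.

**Closed classes.** A class $\mathcal F$ of activation functions is *affinely closed*, or just *closed*, if for all $f\in\mathcal F$, $a,z\in\mathbb R^d_{\ge0}$ and $\alpha\ge0$ it contains
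$$s\mapsto\min\{1,\ \alpha\,(f(z+a\circ s)-f(z))\},\tag{1}$$
where $\circ$ is the coordinatewise product. The class $\{\min(1,as+b):a,b\ge0\}$ of [4] is closed. So are all the classes in Sec. 5.

**The parameter.** Let $\mathcal F_0$ consist of those $\psi\in\mathcal F$ that satisfy $\psi(0)=0$ and $\psi(\mathbf 1)=1$ and are differentiable at $0$ relative to the orthant. We assume $\mathcal F_0\ne\emptyset$. This excludes only classes whose members are all constant on the open orthant. Define
$$\rho_\psi(b)=\frac1b\sum_{j=1}^d\psi(be_j),\qquad 
\lambda(\mathcal F)=\inf_\mu\ \sup_{b>0}\ \mathbb E_{\psi\sim\mu}\,\rho_\psi(b),\tag{2}$$
where $\mu$ ranges over finitely supported distributions on $\mathcal F_0$.

To interpret (2), think of a population in which every user is won by spending one unit on each of that user's channels. The firm tries the channels one at a time, spending $b$ units on each. Then $\lambda$ is the return per unit that the best $b$ earns against the worst population.

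We use one fact from analysis. A coordinatewise monotone real function on an open box in $\mathbb R^d$ is Lebesgue measurable and differentiable almost everywhere [5].

## 3 Approximation algorithm with optimal guarantee

The algorithm of [4] ranks users by marginal influence times the slope $f_v'(0)$. For nonlinear responses, slopes can vanish even when a large increment is very profitable. We therefore rank *chords* of the objective.

A small random perturbation handles kinks and jumps. Let $1/\epsilon$ be an integer, and put $\delta=\epsilon/m$ and $h=\epsilon\delta^2$. Let $\eta\in\mathbb R^m$ have independent coordinates, each the sum of two independent uniform variables on $[0,\delta]$. Set
$$\bar F(y)=\mathbb E\,F(y+\eta),\qquad\text{so that}\qquad F(y)\le\bar F(y)\le F(y+2\delta\mathbf 1).$$
We allow a budget multiplier $\beta\ge1$. The original problem is $\beta=1$.

> **Algorithm 1** Chord-greedy algorithm for (GMIM)
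>
> **Input:** $\sigma$, $(f_v)_{v\in V}$, $d$, $\beta$, $\epsilon$
> **Output:** An allocation
>
> 1. **for** each $y^0\in(\delta\mathbb Z_{\ge0})^m$ with $\|y^0\|_1\le1+\epsilon$ and at most $d/\epsilon^2$ nonzero entries **do**
> 2. $\quad y\gets y^0$
> 3. $\quad$**while** $\|y\|_1<\beta+\epsilon$ **do**
> 4. $\qquad$choose $i\in[m]$ and $s\in\{h,2h,\dots,\epsilon\}$ to maximize $\big(\bar F(y+se_i)-\bar F(y)\big)/s$
> 5. $\qquad y\gets y+se_i$
> 6. **return** the best, according to $F$, of the points $z+2\delta\mathbf 1$, where $z$ is a starting point or a point examined in step 4

The values of $F$ and $\bar F$ are estimated by sampling, as described in the proof.

**Theorem 1.** *Let $\mathcal F$ be closed, let $\lambda=\lambda(\mathcal F)$, and suppose all $f_v$ lie in $\mathcal F$. The output $\hat y$ of Alg. 1 satisfies $\|\hat y\|_1\le\beta+4\epsilon$ and, with probability at least $0.99$,*
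$$F(\hat y)\ge\big(1-e^{-\beta\lambda}-7\beta\epsilon\big)\,\mathrm{OPT}.$$
*The number of operations and evaluations is $(m/\epsilon)^{O(d/\epsilon^2)}\,\mathrm{poly}(n,\beta)$.*

We first show that the restriction to finite support in (2) is harmless.

**Lemma 1.** *Let $\psi$ be a random element of $\mathcal F_0$ such that $\rho_\psi(b)$ is measurable for each $b$. Then $L:=\sup_b\mathbb E\rho_\psi(b)\ge\lambda$.*

*Proof.* Fix $\theta\in(0,1)$ and let $b_k=(1+\theta)^k$ for $k\in\mathbb Z$. By differentiability, $\rho_\psi(b_k)$ has a finite limit as $k\to-\infty$. Hence, for some $k_0$, the event
$$\mathcal E=\{\rho_\psi(b_k)\le\rho_\psi(b_{k_0})+\theta\text{ for all }k\le k_0\}$$
has probability at least $1-\theta$. Since $\rho_\psi(b)\le d/b$, there is $k_1>k_0$ with $\rho_\psi(b_k)\le\theta$ for all $\psi$ and all $k\ge k_1$.

The conditional mean, given $\mathcal E$, of the bounded vector $(\rho_\psi(b_k))_{k_0\le k\le k_1}$ is a finite convex combination of values that the vector takes on $\mathcal E$. This gives a finitely supported $\mu$ with $\mathbb E_\mu\rho_\psi(b_k)\le L/(1-\theta)+\theta$ for every $k$. Monotonicity gives $\rho_\psi(b)\le(1+\theta)\rho_\psi(b_k)$ for $b\in[b_{k-1},b_k]$. Thus $\lambda\le(1+\theta)(L/(1-\theta)+\theta)$, and we let $\theta\to0$. ∎

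The next lemma takes the place of submodularity.

**Lemma 2.** *If $\lambda>\epsilon$, then for all $y,\xi\in\mathbb R_{\ge0}^m$,*
$$\sup_{0<b\le d/\epsilon}\ \frac1b\sum_{i=1}^m\big(\bar F(y+b\xi_ie_i)-\bar F(y)\big)\ \ge\ \lambda\big(\bar F(y+\xi)-\bar F(y)\big).$$

*Proof.* Put $x=y+\eta$. Almost surely every $f_v$ is differentiable at $x$. Let $p_v=f_v(x)$ and $\Delta_v=f_v(x+\xi)-p_v$. Order the users, and let the subscript $<v$ retain only the coordinates before $v$. Define
$$w_v=\Delta_v\,\partial_vM(p+\Delta_{<v})\ge0.$$
By multilinearity, $\sum_vw_v=F(x+\xi)-F(x)$. For every $\tau\in[0,1]^V$,
$$M(p+\tau\circ\Delta)-M(p)=\sum_v\tau_v\Delta_v\,\partial_vM\big(p+(\tau\circ\Delta)_{<v}\big)\ge\sum_v\tau_vw_v.\tag{3}$$

When $\Delta_v>0$, restrict $x$ and $\xi$ to the channels of $v$ and set
$$\psi_v(s)=\min\{1,\ (f_v(x+s\circ\xi)-f_v(x))/\Delta_v\}.$$
By (1), $\psi_v\in\mathcal F_0$. If $i$ is the $j$th channel of $v$, adding $b\xi_ie_i$ to $x$ raises $f_v$ by at least $\psi_v(be_j)\Delta_v$. Applying (3) for each $i$ and summing gives
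$$\frac1b\sum_i\big(F(x+b\xi_ie_i)-F(x)\big)\ge\sum_{v:\Delta_v>0}w_v\,\rho_{\psi_v}(b).\tag{4}$$

Let $W=\bar F(y+\xi)-\bar F(y)$, which we may assume is positive. The expectation of the right side of (4) is $W\,\mathbb E\rho_\psi(b)$, where $\psi=\psi_v$ and the pair $(\eta,v)$ is reweighted by $w_v/W$. By Lemma 1, its supremum over $b$ is at least $\lambda W$. Values $b>d/\epsilon$ can be dropped, because there $\rho_\psi(b)<\epsilon<\lambda$. ∎

*Proof of Theorem 1.* Every examined point costs at most $\beta+2\epsilon$, and step 6 adds $2\epsilon$. This proves the cost bound. The value bound is trivial for $\lambda\le\epsilon$, so assume $\lambda>\epsilon$. Let $A$ be the largest true value of $F$ among the points in step 6.

*Sampling.* For the random initially active set $S$,
$$F(x)=\mathbb E\sum_vf_v(x)\big(\sigma(S_{<v}\cup\{v\})-\sigma(S_{<v})\big).$$
Each summand is nonnegative and at most $f_v(x)\sigma(\{v\})\le F(x)$. Put $\zeta=\epsilon h/4$. By Hoeffding's inequality, polynomially many samples estimate $F(z)$ within $\zeta F(z)$, and $\bar F(z)$ within $\zeta F(z+2\delta\mathbf 1)$, with exponentially small failure probability. There are $(m/\epsilon)^{O(d/\epsilon^2)}$ starting points, and each run has $O(\beta/h)$ iterations. This gives the time bound, and we condition on all estimates being accurate.

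*One step.* Write $D_i(s)=(\bar F(y+se_i)-\bar F(y))/s$. The slope chosen in step 4 is within $4\zeta A/h=\epsilon A$ of the best slope on the grid.

To compare with slopes off the grid, let $G(r)$ be the expectation of $F(y+\eta)$ with $\eta_i$ replaced by $r$. On $[0,\epsilon+2\delta]$, the function $G$ is nondecreasing with values in $[0,A]$. We have
$$\frac{\partial}{\partial s}\bar F(y+se_i)=\frac1{\delta^2}\left(\int_{s+\delta}^{s+2\delta}G-\int_s^{s+\delta}G\right),$$
which is $(A/\delta^2)$-Lipschitz for $s\in[0,\epsilon]$. The same is then true of its running average $D_i(s)$. Rounding $s$ up to the grid loses at most $hA/\delta^2=\epsilon A$. So the chosen slope is at least
$$\sup_{i,\ 0<s\le\epsilon}D_i(s)-2\epsilon A.\tag{5}$$

*The run.* Let $y^*$ be optimal. At most $d/\epsilon^2$ of its coordinates exceed $\epsilon^2/d$. Consider the run whose starting point consists of these coordinates, rounded up to multiples of $\delta$. Let $\xi$ consist of the other coordinates of $y^*$, and let $l=\|\xi\|_1$. If $l=0$, then $A\ge\mathrm{OPT}$. Otherwise $\|y^0\|_1\le1-l+\epsilon$, so the loop spends at least $\beta-1+l\ge\beta l$.

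Throughout this run $y+\xi\ge y^*$. Also $b\xi_i\le\epsilon$ whenever $b\le d/\epsilon$. Let $R=(\mathrm{OPT}-\bar F(y))^+$. Lemma 2 and (5) show that the chosen slope is at least $\lambda R/l-2\epsilon A$. A step of length $s$ therefore replaces $R$ by at most $e^{-\lambda s/l}R+2\epsilon As$. At the end,
$$\mathrm{OPT}-A\le R\le e^{-\beta\lambda}\,\mathrm{OPT}+2\epsilon(\beta+2\epsilon)A.$$
Hence $A\ge(1-e^{-\beta\lambda}-6\beta\epsilon)\mathrm{OPT}$. Step 6 returns a point of value at least $(1-\epsilon)A$. ∎

**Removing the overspending.** Suppose that for some fixed $q<\infty$ we have $f_v(\tau y)\ge\tau^qf_v(y)$ for all $\tau\in[0,1]$. Then (3), with $p=0$, gives $F(\tau y)\ge\tau^qF(y)$. Dividing $\hat y$ by $1+4\epsilon$ meets the budget and loses a factor of at most $(1+4\epsilon)^q$.

**Removing the enumeration.** If some optimal allocation spends at most $\epsilon^2/d$ on each channel, the run from $y^0=0$ suffices. The time is then polynomial in $d$ and $1/\epsilon$ as well.

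## 4 Matching hardness of approximation

A *unique game* is a bipartite multigraph $(U,W,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $L$ satisfies $e=(u,w)$ if $L(w)=\pi_e(L(u))$. The value of the game is the largest fraction of edges that a labeling satisfies. We use the following statement, conjectured in [11] and proved in the preprint [13]:

> For every $\nu>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\nu$ from those of value at most $\nu$.

**Theorem 2.** *Let $\mathcal F$ be closed, $\lambda=\lambda(\mathcal F)$, $\beta\ge1$ and $\epsilon>0$. For sufficiently small $\nu$ and any fixed $R$, a polynomial-time reduction maps a unique game to an instance of (GMIM) over $\mathcal F$ and a number $N$ such that:*

1. *if the game has value at least $1-\nu$, then $\mathrm{OPT}\ge(1-\epsilon)N$;*
2. *if it has value at most $\nu$, then $F(y)\le(1-e^{-\beta\lambda}+\epsilon)N$ whenever $\|y\|_1\le\beta$.*

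*The network is directed and bipartite, with all edge probabilities equal to one. The activation functions are obtained from finitely many fixed members of $\mathcal F$ by rational rescaling of their arguments.*

Taking $\beta$ slightly above $1$ shows that the overspending in Theorem 1 does not help an algorithm to exceed $1-e^{-\lambda}$. In this sense $1-e^{-\lambda(\mathcal F)}$ is the *threshold* of $\mathcal F$.

The reduction prevents a user from receiving noticeable spending on two channels at once. We first bound the response in that situation.

**Lemma 3.** *For every $\lambda_1>\lambda$ there are a finitely supported $\mu$ on $\mathcal F_0$ with rational probabilities, a number $\delta>0$, and nonnegative functions $\Psi_1,\dots,\Psi_d$ with the following properties. First, $\sum_j\Psi_j(b)\le\lambda_1b$ for all $b\ge0$. Second, $\Psi=\mathbb E_\mu\psi$ satisfies $\Psi(s)\le\sum_j\Psi_j(s_j)$ whenever at most one coordinate of $s$ is at least $\delta$.*

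*Proof.* Choose $\mu$ and $\lambda_0<\lambda_1$ with $\sum_j\Psi(be_j)\le\lambda_0b$ for all $b$. A small relative perturbation makes the probabilities rational. Take $\theta>0$ with $(1+\theta)\lambda_0+d\theta\le\lambda_1$. Since $\Psi$ is differentiable at $0$, there is $\delta_1>0$ such that
$$\Psi(s)\le\sum_j\big(\Psi(s_je_j)+\theta s_j\big)\qquad\text{when }\|s\|_\infty<\delta_1.$$

Choose a finite set $B$ that meets $[b,(1+\theta)b]$ for every $b\in[\delta_1,d/\lambda_1]$. By right-continuity there is $\delta\in(0,\delta_1]$ with $\Psi(b'e_j+\delta\mathbf 1)\le\Psi(b'e_j)+\theta\delta_1$ for all $j$ and all $b'\in B$. Define
$$\Psi_j(b)=\begin{cases}\Psi(be_j)+\theta b,&b<\delta_1,\\ \Psi(be_j+\delta\mathbf 1),&b\ge\delta_1.\end{cases}$$
The second property follows from the choice of $\delta_1$ and monotonicity. For the first, the sum is at most $((1+\theta)\lambda_0+d\theta)b$ if $b<\delta_1$ or $b\le d/\lambda_1$. Otherwise it is at most $d\le\lambda_1b$. ∎

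*Proof of Theorem 2.* Fix a small $\theta>0$ and apply Lemma 3 with $\lambda_1=\lambda+\theta$. Decreasing $\delta$ preserves its conclusions, so assume $\delta\le1$ and $\Psi(\delta\mathbf 1)\le\theta/2$. Put $\gamma=\theta\delta/(2d^3)$ and $T=\beta/\theta$. Delete isolated vertices of the game. Let $P(u)$ and $P(w)$ be the laws of the endpoints of a uniformly random edge.

*Channels.* There is a channel for each $(w,k,\ell)\in W\times\mathbb Z_d\times[R]$. Write $x_{w,k,\ell}=d\,y_{w,k,\ell}/P(w)$. Then $\|y\|_1=\mathbb E_{w,k}\|x_{w,k}\|_1$, with $k$ uniform.

*Influencers.* For each $(u,\ell)\in U\times[R]$, consider the following experiment. Independently draw $\psi\sim\mu$, a uniform $k\in\mathbb Z_d$, and $d$ uniform edges at $u$, with endpoints $w_j$ and permutations $\pi_j$. Each outcome is a user, called a $(u,\ell)$-influencer. Its activation probability is $\psi(X_1,\dots,X_d)$, where
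$$X_j=x_{w_j,\ k+j,\ \pi_j(\ell)}.$$
Its $d$ channels are distinct, and its activation function lies in $\mathcal F$ by (1).

*Followers.* A follower type is obtained by drawing $u\sim P$ and then, independently for each $\ell$, one $(u,\ell)$-influencer. A type of probability $\omega$ is represented by $\lceil N\omega\rceil$ users. Each has activation function zero and an incoming edge from each of its $R$ influencers. The total number $N_0$ of influencers and types is polynomial, and we take $N=\lceil N_0/\theta\rceil$.

Let $Q_{u,\ell}=\mathbb E\,\Psi(X_1,\dots,X_d)$ be the mean activation probability of a $(u,\ell)$-influencer. By independence,
$$\Phi\le\frac{F(y)}N\le\Phi+\theta,\qquad\text{where }\ \Phi=\mathbb E_u\Big[1-\prod_\ell(1-Q_{u,\ell})\Big].\tag{6}$$

*Completeness.* Given a labeling $L$ of value at least $1-\nu$, set $x_{w,k,\ell}=1$ if $\ell=L(w)$ and $0$ otherwise. This costs $1$. A $(u,L(u))$-influencer whose $d$ edges are all satisfied is active with probability $\psi(\mathbf 1)=1$. Hence $\Phi\ge1-d\nu$.

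*Soundness.* Let the game have value at most $\nu$, and let $\|y\|_1\le\beta$. For fixed $u$, draw a uniform edge $e=(u,w)$ at $u$ and a uniform $k$. Define
$$Z_\ell=x_{w,k,\pi_e(\ell)},\qquad \alpha_\ell=\Pr(Z_\ell\ge\delta),\qquad C_u=\sum_\ell\mathbb EZ_\ell=\mathbb E\|x_{w,k}\|_1.$$
Then $\mathbb E_uC_u\le\beta$. Call $u$ *diffuse* if $\alpha_\ell\le\gamma$ for every $\ell$.

We show that most $u$ are diffuse. Label each $u$ with a maximizer of $\alpha_\ell$. For each $w$, choose $k$ uniformly and then choose a label with probabilities proportional to $x_{w,k}$, arbitrarily if this vector is zero. Suppose $u$ is not diffuse and $C_u\le T$. By Markov's inequality, with probability at least $\gamma/2$ over $(e,k)$ we have both $Z_{L(u)}\ge\delta$ and $\|x_{w,k}\|_1\le2T/\gamma$. So a random edge at $u$ is satisfied with probability at least $\gamma^2\delta/(4T)$. Since $\Pr(C_u>T)\le\theta$, for small $\nu$ we get
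$$\Pr(u\text{ is not diffuse})\le\theta+\frac{4T\nu}{\gamma^2\delta}\le2\theta.\tag{7}$$

Now let $u$ be diffuse. For a random $(u,\ell)$-influencer, each $X_j$ has the law of $Z_\ell$. Given $k$, the $X_j$ are independent, and each is at least $\delta$ with probability at most $d\alpha_\ell$. So two or more of them are at least $\delta$ with probability at most $d^3\alpha_\ell^2$. Lemma 3 and the bound $\alpha_\ell\le\mathbb EZ_\ell/\delta$ give
$$Q_{u,\ell}\le\lambda_1\mathbb EZ_\ell+d^3\alpha_\ell^2\le(\lambda+2\theta)\,\mathbb EZ_\ell.$$
We also have $Q_{u,\ell}\le\Psi(\delta\mathbf 1)+d\gamma\le\theta$. Since $1-Q\ge e^{-Q/(1-\theta)}$ for $0\le Q\le\theta$,
$$1-\prod_\ell(1-Q_{u,\ell})\le1-e^{-\lambda_2C_u},\qquad\lambda_2=\frac{\lambda+2\theta}{1-\theta}.$$
By (6), (7) and Jensen's inequality, $F(y)/N\le1-e^{-\beta\lambda_2}+3\theta$. Choosing $\theta$ and then $\nu$ small enough completes the proof. ∎

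## 5 Thresholds for concrete classes

**Linear exposure.** Let $\mathcal L_q$ consist of the activation functions $f(s)=\varphi(a\cdot s)$, where $a\ge0$, the curve $\varphi$ is nondecreasing, and $u\mapsto\varphi(u^{1/q})$ is concave. The case $q=1$ gives concave curves. Larger $q$ admits S-shaped curves such as $z^q/(1+z^q)$ and $1-e^{-z^q}$. In $\mathcal L_\infty$ we drop the concavity condition.

The derivative of $u\mapsto(z+u^{1/q})^q$ is $(1+zu^{-1/q})^{q-1}$. Hence, for $z\ge0$,
$$u\mapsto(z+u^{1/q})^q\ \text{ is concave for }q\ge1\text{ and convex for }0<q\le1.\tag{8}$$
It follows that $\mathcal L_q$ is closed. For finite $q$, concavity gives $f(\tau s)\ge\tau^qf(s)$, so no overspending is needed.

Let $d\ge2$. For $s,t\in(0,1/d]$, write
$$\bar s=1-(d-1)s,\qquad g(s)=\frac1d\Big(\frac1s+\frac{d-1}{\bar s}\Big)=\frac1{d\,s\,\bar s},\qquad\omega_t(s)=\min\{1,(s/t)^{q-1}\}.$$

**Theorem 3.** *For $d\ge2$ and $1<q<\infty$,*
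$$\frac1{\lambda(\mathcal L_q)}=\Big(1-\frac1q\Big)\kappa_q,\qquad\kappa_q=\min_{0<t\le1/d}\frac{\int_0^{1/d}\omega_t\,g}{\int_0^{1/d}\omega_t}.$$
*For arbitrary curves,*
$$\frac1{\lambda(\mathcal L_\infty)}=\kappa_\infty=\inf_{0<t<1/d}\frac{\ln(\bar t/t)}{1-dt}.$$
*As $d\to\infty$, the reciprocal of the threshold is $(1-1/q)(\ln d+\ln\ln d)+O(1)$, uniformly in $q\in(1,\infty]$.*

The constant $\kappa_\infty$ is also the sharp multiplier for the harmonic mean of $d$ dependent p-values [18]. Our extremal distribution adapts the couplings of [19, 20]. We use the following theorem of Wang and Wang [19]. Suppose a law has a nonincreasing density on $[a,b]$ and mean at least $a+(b-a)/d$. Then there are $d$ random variables with this law whose sum is constant.

*Proof.* Let $q<\infty$, and abbreviate $\chi=1-1/q$ and $\kappa=\kappa_q$. Every $\psi\in(\mathcal L_q)_0$ can be written as $\varphi(c\cdot s)$, with $c$ in the probability simplex, $\varphi(0)=0$ and $\varphi(1)=1$. By concavity it dominates $\min\{1,(c\cdot s)^q\}$, which also lies in $(\mathcal L_q)_0$. So it suffices to consider these functions, and by Lemma 1 we may let $c$ have any distribution.

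Let $H(s)=\mathbb E\,\#\{j:c_j\ge s\}$. For $r>0$,
$$\mathbb E\sum_j\min\{1,(c_j/r)^q\}=qr^{-q}\int_0^rs^{q-1}H(s)\,\mathrm ds.$$
Thus $\lambda(\mathcal L_q)$ is the infimum of those $L$ for which some random $c$ satisfies
$$\int_0^rs^{q-1}H(s)\,\mathrm ds\le\chi L\int_0^rs^{q-2}\,\mathrm ds\qquad\text{for all }r>0.\tag{9}$$
The ratio defining $\kappa$ is continuous in $t$ and diverges as $t\to0$. Fix a minimizer $t$.

*Lower bound on $\lambda$.* Extend $\omega=\omega_t$ to $[0,1]$ by $\omega(\bar s)=\omega(s)$, and let $\Omega(z)=\int_0^z\omega$. Then $\Omega$ is convex on $[0,1/d]$ and concave on $[1/d,1]$. Differentiation shows that $\Omega(\bar s)+(d-1)\Omega(s)=d\,\Omega(1/d)$ for $s\in[0,1/d]$.

We claim that $\sum_j\Omega(c_j)\ge d\,\Omega(1/d)$ on the simplex. If two coordinates exceed $1/d$, move mass from the smaller to the larger until the smaller equals $1/d$. By concavity the sum does not increase. Once $d-1$ coordinates are at most $1/d$, replace them by their mean $s$. By convexity the sum again does not increase, and it now equals $\Omega(\bar s)+(d-1)\Omega(s)$. This proves the claim.

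Since $\omega(s)/s^{q-1}$ is nonincreasing, $\omega$ is a nonnegative mixture of the functions $s^{q-1}\mathbb 1[s\le r]$. So (9) implies
$$d\int_0^{1/d}\omega\le\mathbb E\sum_j\Omega(c_j)=\int_0^1\omega H\le\chi L\int_0^1\frac{\omega(s)}s\,\mathrm ds=\chi L\,d\int_0^{1/d}\omega g.$$
Therefore $L\ge1/(\chi\kappa)$.

*Upper bound on $\lambda$.* Define
$$I(r)=\int_0^rs^{q-1}(g(s)-\kappa)\,\mathrm ds,\qquad J(r)=\int_0^{1/d}\omega_r(g-\kappa)=r^{1-q}I(r)+\int_r^{1/d}(g-\kappa).$$
We have $J\ge0$, $J(t)=0$ and $J'(r)=(1-q)r^{-q}I(r)$. It follows that $I(t)=0$: use $J'(t)=0$ if $t<1/d$, and $J(t)=0$ if $t=1/d$. Hence $\int_t^{1/d}(g-\kappa)=0$, which reads
$$\ln(\bar t/t)=\kappa(1-dt)=\kappa(\bar t-t).\tag{10}$$

Also $g(t)\le\kappa$. Otherwise $I<0$ just to the left of $t$, which would force $J<0$ there. Since $g$ is convex, $g-\kappa$ is first positive and then nonpositive on $(0,t]$. Thus $I(r)\ge0$ for $r\le t$.

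Put $p=1/(\kappa\bar t)$. The inequality $g(t)\le\kappa$ gives $p\le dt\le1$. We draw $c$ as follows.

- With probability $p$, draw $C\in[\bar t,1]$ with $\Pr(C\ge s)=\bar t/s$ on that interval. Set one coordinate to $C$ and the others to $(1-C)/(d-1)$.
- With probability $1-p$, give every coordinate the law $\Pi$ on $[t,\bar t]$ defined by $d(1-p)\,\Pi([s,\bar t])=1/(\kappa s)-p$ for $s\in(t,\bar t]$, with the remaining mass at $t$.

We check that the second case can be realized on the simplex. If $t=1/d$, then $\Pi$ is the point mass at $1/d$. Otherwise the mass at $t$ is nonnegative because $g(t)\le\kappa$, and by (10) the mean of $\Pi$ is $t+(\bar t-t)/d=1/d$. Spread the atom uniformly over a short interval to the right of $t$, apply [19], and take a weak limit as the interval shrinks. This gives a coupling with sum $1$.

For this distribution, $H(s)=1/(\kappa s)$ on $(t,1]$ and $H(s)=0$ for $s>1$. On $(0,t]$,
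$$H(s)=d-\frac{d-1}{\kappa\bar s}=\frac1{\kappa s}-\frac d\kappa\,(g(s)-\kappa).$$
Since $I\ge0$ on $(0,t]$, condition (9) holds with $\chi L=1/\kappa$. This proves the formula for finite $q$.

*Arbitrary curves.* For $q=\infty$ the minimal normalized functions are $\mathbb 1[c\cdot s\ge1]$, and (9) is replaced by the condition that $H(s)\le L/s$ for all $s$. Comparing the two conditions and using $\mathcal L_q\subseteq\mathcal L_\infty$, we get
$$\lambda(\mathcal L_\infty)\le\lambda(\mathcal L_q)\le\lambda(\mathcal L_\infty)/\chi.$$
So $1/\lambda(\mathcal L_\infty)=\lim_{q\to\infty}\kappa_q$. The ratio defining $\kappa_\infty$ is the average of $g$ over $[t,1/d]$. Each $\omega_t$ is a mixture of indicators of such intervals, so $\kappa_q\ge\kappa_\infty$. Dominated convergence at each fixed $t<1/d$ gives $\limsup_q\kappa_q\le\kappa_\infty$.

*Asymptotics.* With $t=u/d$, the ratio defining $\kappa_\infty$ is $\ln(1+d(1-u)/u)/(1-u)$. For $u\le1/2$ it is at least
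$$(1+u)\ln\frac d{2u}\ \ge\ \ln d+u\ln d-\ln(2u)\ \ge\ \ln d+\ln\ln d.$$
For $u\ge1/2$ it is at least $2\ln(1+d/2)\ge\ln d+\ln\ln d$. Conversely, for $d\ge8$, the choice $t=1/(d\ln d)$ gives
$$\chi\kappa_q\le\frac{\chi\ln(1/t)+1/(q\bar t)}{1-dt}=\chi(\ln d+\ln\ln d)+O(1).$$
Finally, $1/(1-e^{-\lambda})$ lies between $1/\lambda$ and $1/\lambda+1$. ∎

**Other interactions between channels.** Theorems 1 and 2 apply equally when the channels do not combine linearly.

**Theorem 4.** *The following hold.*

1. *The class of activation functions concave along nonnegative directions has $\lambda=1$. So does the class of lattice-submodular activation functions.*
2. *For $d\ge2$, the union of these two classes has $\lambda=1/2$.*
3. *For $d\ge2$, the class of quasiconvex activation functions has $\lambda=1/\kappa_\infty$. So does its subclass of nondecreasing convex functions truncated at a constant.*
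4. *For $0<r<1$, the class of activation functions $\varphi\big(\sum_j(a_js_j+z_j)^r\big)$, with $a,z\ge0$ and $\varphi$ nondecreasing, has*
$$\frac{1-r}{2r}(2d)^{1-1/r}\le\lambda\le d^{1-1/r}.$$
5. *Every closed class containing $\min\{1,s_1s_2\}$ has $\lambda=0$.*

*Proof.* Each class in parts 1–4 is preserved by (1).

(1) Both classes contain $\min\{1,s_1\}$, so $\lambda\le1$. In the first class, $\rho_\psi(0^+)=\sum_j\partial_j\psi(0)\ge\psi(\mathbf 1)=1$. In the second, $\rho_\psi(1)=\sum_j\psi(e_j)\ge\psi(\mathbf 1)=1$.

(2) Any $\mu$ puts mass at least $1/2$ on one of the two classes, so $\lambda\ge1/2$. Conversely, mix $\mathbb 1[s_1\ge1]$ and $\min\{1,s_1,s_2+\theta\}$ equally, for a small $\theta>0$. Their profiles $\rho_\psi(b)$ are $\mathbb 1[b\ge1]/b$ and $\min\{1,\theta/b\}$. The average is at most $(1+\theta)/2$.

(3) For a quasiconvex $\psi\in\mathcal F_0$, let $b_j\in(0,\infty]$ be the least $b$ with $\psi(be_j)=1$, or $\infty$ if there is none. Suppose $\sum_j1/b_j<1$. Choose finite $b_j'<b_j$ with $\sum_j1/b_j'=1$. Then $\mathbf 1$ is a convex combination of the points $b_j'e_j$, so $\psi(\mathbf 1)<1$, a contradiction.

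Hence some $c$ in the simplex has $c_j\le1/b_j$ for all $j$, and $\psi(be_j)\ge\mathbb 1[bc_j\ge1]$. This gives $\lambda\ge\lambda(\mathcal L_\infty)$ for both classes. Both contain every $\min\{1,(c\cdot s)^q\}$ with $1<q<\infty$, so $\lambda\le\inf_q\lambda(\mathcal L_q)=\lambda(\mathcal L_\infty)$.

(4) The function $\mathbb 1[\sum_js_j^r\ge d]$ gives the upper bound. For the lower bound, associate with $\psi\in\mathcal F_0$ the point $c$ of the simplex with $c_j$ proportional to $(a_j+z_j)^r-z_j^r$. By the convex case of (8), $\psi(be_j)=1$ whenever $b^rc_j\ge1$. If $\sup_b\mathbb E_\mu\rho_\psi(b)=L$, it follows that $H(s)\le Ls^{-1/r}$. Since $\int_0^1H=1$ and $H\le d$,
$$\frac12\le\int_{1/(2d)}^1H\le L\,\frac r{1-r}\,(2d)^{1/r-1}.$$

(5) This function lies in $\mathcal F_0$ and vanishes on every axis. ∎

**Discussion.** Table 1 evaluates the formulas.

*Table 1: The threshold $1-e^{-\lambda}$.*

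| Class | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|
| Concave along nonnegative directions | 0.632 | 0.632 | 0.632 |
| Lattice-submodular | 0.632 | 0.632 | 0.632 |
| Union of the two | 0.393 | 0.393 | 0.393 |
| Linear exposure, $q=2$ | 0.514 | 0.455 | 0.332 |
| Linear exposure with any curve; truncated convex; quasiconvex | 0.393 | 0.305 | 0.197 |
| Containing $\min\{1,s_1s_2\}$ | 0 | 0 | 0 |

Complementary channels alone cost nothing, since $\min\{1,s_1,s_2\}$ is concave. Increasing returns on a linear exposure cost a logarithm of $d$. When the two effects are combined, as in parts 4 and 5, the loss is polynomial in $d$ or exceeds every constant.

## 6 Conclusion

For a fixed number of uncapped channels per user and any affinely closed class of activation functions, we showed that a single number determines the approximability of influence maximization. One greedy algorithm approaches the resulting threshold with arbitrarily small overspending, and exceeding the threshold is as hard as Unique Games.

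Three questions remain. Our hardness proof uses closure under (1), so a class that is not closed may admit a better factor than its closure. Our algorithm may spend more on a channel than the optimum does, so per-channel caps require a different analysis. Finally, it would be useful to know for which classes the enumeration in Alg. 1 can be avoided.
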